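# Fewer samples sort the spikes: the law of the recovered permutation in multi-spiked tensor estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which permutation of the spikes is recovered by high-temperature Langevin dynamics in the multi-spiked tensor model of order $p\ge3$ and dimension $N$, given $M=N^{p-2+o(1)}$ samples. Let $\delta$ be the smallest relative gap between the signal-to-noise ratios (SNRs). The recovered permutation is the identity with probability tending to one if and only if $M\ll(\delta N)^{p-2}$. Exact recovery is thus governed by an *upper* bound on the number of samples. In particular, any fixed distinct SNRs can be sorted, whereas earlier guarantees need diverging ratios. When $M\ll N^{p-2}$, spikes and estimators are paired according to two independent Plackett–Luce rankings with explicit weights. The pairings are triggered by exponential clocks, whose rates we find up to a factor $1+o(1)$.

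## 1. Introduction

A gradient method on a nonconvex landscape selects one of several minima, and one would like to know which. In the multi-spiked tensor model, the population risk has a local minimum for each way of matching $r$ estimators with $r$ spikes. When the SNRs are distinct, only the sorted matching is optimal. Ben Arous, Gerbelot, and Piccolo [4] proved that gradient flow with $M\gg N^{p-1}$ samples selects a random matching, given by a greedy rule applied to the initial correlations. For Langevin dynamics with $M\gtrsim N^{p-1}$ and favorable initial signs, they obtain the sorted matching with probability $1-1/K$ when consecutive SNRs have ratio at least $C(K\sqrt{\log K})^{p-2}$ [2]. They call this outcome *exact recovery*.

The greedy rule does not involve the number of samples. We ask whether the amount of data can change the permutation, and whether close SNRs can ever be sorted by the dynamics. Both answers are positive, and it is a shortage of data that helps. Just below $N^{p-2}$ samples, each correlation must cross an entropic barrier before it can grow. The initialization is forgotten during the wait, and the barriers are crossed in order of height. Adding samples removes the barriers and makes the permutation random again.

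### 1.1 Model

Fix integers $p\ge3$ and $r\ge2$. The data are $M$ independent tensors
$$Y^a=\sqrt N\sum_{i=1}^r\lambda_i v_i^{\otimes p}+W^a,$$
where $v_1,\dots,v_r\in\mathbb R^N$ are orthonormal, $\lambda_1\ge\dots\ge\lambda_r>0$, and $W^a$ has i.i.d. standard Gaussian entries. The estimator $X=[x_1,\dots,x_r]$ lies on the Stiefel manifold $\{X^\top X=I_r\}$. Its *correlations* are $m_{ij}=\langle v_i,x_j\rangle$.

Put $W=M^{-1/2}\sum_aW^a$ and $h(x)=N^{-1/2}\langle W,x^{\otimes p}\rangle$. Up to a positive factor and an additive constant, the negative log-likelihood is
$$H(X)=-N\sum_j\lambda_jh(x_j)-N\sqrt M\sum_{i,j}\lambda_i\lambda_jm_{ij}^p .$$
This is the Hamiltonian of [2, 4], written for unit vectors.

### 1.2 Langevin dynamics

Give the manifold its Euclidean metric. We study the diffusion with generator $N^{-1}(\Delta-\beta\langle\nabla H,\nabla\cdot\rangle)$, started from the uniform measure independently of the data. It is the process of [2] divided by $\sqrt N$. With $\hat\nabla$ the Euclidean gradient and $B=[B_1,\dots,B_r]$ a standard Brownian motion, it solves
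$$dX=\Pi_X\Big(-\frac\beta N\hat\nabla H\,dt+\sqrt{\tfrac2N}\,dB\Big)-\Big(1-\frac{r+1}{2N}\Big)X\,dt,\tag{1.1}$$
where $\Pi_X(U)=U-\frac12X(X^\top U+U^\top X)$.

### 1.3 Main results

The SNRs may depend on $N$ but stay in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. Throughout, we assume
$$M=N^{p-2+o(1)},\qquad \beta\in(0,\beta_0]\ \text{ fixed},$$
where $\beta_0>0$ depends only on $p,r,\lambda_+$. In particular it does not depend on the gaps between the SNRs. Set
$$\theta_{ij}=p\beta\sqrt M\lambda_i\lambda_j,\qquad \ell_{ij}=\sqrt N\,\theta_{ij}^{-1/(p-2)},\qquad V_{ij}=\frac{p-2}{2p}\,\ell_{ij}^2 .$$
The barrier for $\sqrt N m_{ij}$ will have position $\ell_{ij}$ and height $V_{ij}$.

*Notations.* We write $a\ll b$ if $a/b\to0$, and w.h.p. for "with probability tending to one". Probabilities include the data, the initialization, and $B$. Constants $c,C$ do not depend on $N$. Let
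$$\theta=\theta_{11},\qquad \ell=\ell_{11},\qquad \Gamma=\log N+\ell+\ell^{-1}=N^{o(1)},\qquad T=\exp(\Gamma^3).$$
The horizon $T$ is superpolynomial. Also $\ell^2\asymp NM^{-1/(p-2)}$, so $M\ll N^{p-2}$ means $\ell\to\infty$.

**Definition 1.1 (Recovered permutation).** Let $\mathcal T_{ij}$ be the first time that $|m_{ij}|\ge1/2$, and let $(i_k)$ and $(j_k)$ be orderings of $\{1,\dots,r\}$. The dynamics *recovers the sequence* $(i_k,j_k)_{k\le r}$ if $\mathcal T_{i_1j_1}<\dots<\mathcal T_{i_rj_r}\le T-1$ and, for each $k$,
$$m_{i_kj_k}(t)^p\ge1-N^{-1/3}\quad\text{for all }t\in[\mathcal T_{i_kj_k}+1,T].$$
In that case the *recovered permutation* is defined by $\sigma^*(j_k)=i_k$.

**Theorem 1.2 (Threshold for exact recovery).** *Let $\delta=\min_{i<r}(\lambda_i/\lambda_{i+1}-1)$. Then*
$$\lim_{N\to\infty}\mathbb P(\sigma^*=\mathrm{id})=1\quad\text{if and only if}\quad M\ll(\delta N)^{p-2}.$$

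We deduce this from the law of the permutation, which involves two selection rules.

**Definition 1.3.** The *greedy maximum selection* of a matrix with distinct positive entries [4] picks the largest entry, deletes its row and column, and repeats. A *Plackett–Luce ordering* with weights $w_1,\dots,w_r$ [16, 17] lists $\{1,\dots,r\}$ by sampling without replacement, with probabilities proportional to the weights.

**Theorem 1.4 (Law of the permutation).**

*(a) Let $M\ll N^{p-2}$. Then w.h.p. a sequence is recovered. Its law is within $o(1)$, in total variation, of the law of $(I_k,J_k)_{k\le r}$, where $I$ and $J$ are independent Plackett–Luce orderings with weights $w_i=e^{-V_{ii}/2}$.*

*(b) Let $M\ge cN^{p-2}$. Then $\liminf\mathbb P(\sigma^*=\sigma)>0$ for every permutation $\sigma$.*

*(c) Let $M\gg N^{p-2}$. Then w.h.p., if the matrix $(\lambda_i\lambda_jm_{ij}(0)^{p-2})$ has positive entries, the dynamics recovers its greedy maximum selection.*

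For example, when $r=2$, part (a) gives
$$\mathbb P(\sigma^*=\mathrm{id})=\frac12+\frac12\tanh^2\frac{V_{22}-V_{11}}4+o(1).$$

Behind part (a) is a description of the recovery times. Given $W$, let $\mathcal C_j(\tau)$ be the mean overlap at time lag $\tau$ of the stationary diffusion on the unit sphere with generator $N^{-1}\Delta+\beta\lambda_j\langle\nabla h,\nabla\cdot\rangle$. This diffusion sees only the noise. W.h.p. there is a unique $\kappa_j>0$ with
$$-(p-1)\int_0^\infty e^{-\kappa_j\tau}\,\mathcal C_j'(\tau)\,d\tau=1 .$$
With $n_p=1$ for odd $p$ and $n_p=2$ for even $p$, put
$$\rho_{ij}=\frac{n_p\,\kappa_j}{2\pi\sqrt{p-2}}\;e^{-V_{ij}} .$$

**Theorem 1.5 (Recovery times).** *Let $M\ll N^{p-2}$. The dynamics can be coupled with i.i.d. standard exponential variables $E_{ij}$, independent of $W$, so that w.h.p. it recovers the greedy maximum selection of $(\rho_{ij}/E_{ij})$. For every recovered pair, $\rho_{ij}\mathcal T_{ij}/E_{ij}\to1$ in probability.*

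*Remark 1.6.* The total runtime is of order $e^{V_{rr}}$. For fixed distinct SNRs, exact recovery is therefore possible in a time that diverges arbitrarily slowly, with no condition on the initial signs. The runtime is polynomial exactly when $M\gtrsim(N/\log N)^{p-2}$. Thus some $M$ in our range gives exact recovery in polynomial time if and only if $\delta\log N\to\infty$.

*Remark 1.7.* These results concern the minimum selected by the dynamics. They are not hardness statements, since the columns could be reordered afterwards. The proof needs small $\beta$, and we make no claim about low temperature or gradient flow.

### 1.4 Related works

Tensor PCA was introduced by Richard and Montanari [18]. For one spike, Ben Arous, Gheissari, and Jagannath [5] proved recovery by Langevin dynamics from $N^{p-2+\varepsilon}$ samples and identified a free energy well at the equator below $N^{p-2-\varepsilon}$. For several spikes, the outcome is determined by the initial correlations for gradient flow [4], online SGD [3], and power iteration [12]. Wu and Zhou [19] showed that single-spike power iteration still succeeds a polylogarithmic factor below $N^{p-2}$.

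The closest recent work is by Khoury [14]. For $p=3$, $r=1$, and small $\beta$, he proves that a uniformly initialized trajectory stays near the equator for a time $\exp(cN/M)$ when $1\ll M\ll N/\log N$. We share his device of comparing with a trajectory from which the signal is removed. Its isotropy was already used in [5], and Das and Schramm [9] also work with a null dynamics. Distinguishing close SNRs requires the escape rates to much higher precision, and requires them after other spikes have been recovered.

The prefactor in $\rho_{ij}$ has the form predicted for escape with memory by Grote and Hynes [10] and by Hänggi and Mojtabai [11]. The memory kernel is the response function of spin glass dynamics; see [1]. In fixed dimension, the Eyring–Kramers formula is proved in [7]. We need a version uniform in the dimension and derive it by a resolvent argument in the spirit of [15]. We also borrow Kaplan's eigenfunction argument for blow-up [13] and the positivity of resolvent kernels [8].

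### 1.5 Outline of proofs

Suppose first that the noise $h$ and the orthogonality constraint are absent. Then $u_{ij}=\sqrt Nm_{ij}$ is approximately a diffusion in the potential $u^2/2-u^p/(p\ell_{ij}^{p-2})$, whose barrier has height $V_{ij}$. Since $V_{ij}=\sqrt{V_{ii}V_{jj}}$, the rate $e^{-V_{ij}}$ is close to $w_iw_j$ whenever the two SNRs are close enough to compete. Exponential clocks with product rates produce two independent Plackett–Luce orderings.

The noise is not negligible at this precision. We show that it turns the diffusion into a closed Volterra equation for each $u_{ij}$. We then couple the $r^2$ equations with independent reversible diffusions, whose escape rates can be computed.

The constraint has two effects. When a correlation escapes, it suppresses its row and column; this is the sequential elimination of [2, 4]. A recovered column also exerts large constraint forces on the others. We show that these forces are almost orthogonal to the directions that matter, so the Volterra equations of the surviving pairs continue to hold.

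### 1.6 Overview

Section 2 states two quantitative propositions and deduces the theorems from them. Section 3 collects preliminary estimates, and Section 4 proves the propositions. Appendix A treats the noise dynamics.

## 2. Main results

### 2.1 The noise dynamics

By rotation invariance, we may take $(v_1,\dots,v_r)$ to be a uniform orthonormal frame, independent of everything else. We condition throughout on the event
$$\mathcal G=\Big\{\sup_{|z_1|=\dots=|z_p|=1}\langle W,z_1\otimes\dots\otimes z_p\rangle\le C_p\sqrt N\Big\}.$$
It is convex and rotation invariant, and has probability $1-o(1)$ by a net argument. On $\mathcal G$, the function $h$ and its derivatives are bounded in operator norm on the ball of radius 2.

Let
$$b_j(x)=\beta\lambda_j\big(\nabla h(x)-ph(x)x\big)-(1-1/N)x .$$
From now on, gradients are Euclidean. We fix a small constant $\eta=\eta(p,r)$. We take $\beta_0$ so small that $\beta\lambda_j\nabla h(x)$ and $b_j(x)+x$ are bounded by $\eta$ and are $\eta$-Lipschitz on that ball.

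Let $y_1(0),\dots,y_r(0)$ be independent and uniform on the sphere, and let $X(0)$ be their Gram–Schmidt orthonormalization. The *noise dynamics* uses the same Brownian motion as (1.1):
$$dy_j=b_j(y_j)\,dt+\sqrt{2/N}\,(I-y_jy_j^\top)\,dB_j .$$
Let $\psi^j_\tau(x)=\mathbb E[y_j(\tau)\mid W,\ y_j(0)=x/|x|]$, with Jacobian matrix $J^j_\tau(x)$. Define
$$g^{ij}_\tau(s)=J^j_\tau(y_j(s))^\top v_i,\qquad R_{ij}(t,s)=\langle g^{ij}_{t-s}(s),v_i\rangle,\qquad \xi_{ij}=\sqrt N\langle v_i,y_j\rangle .$$
Itô's formula and the backward equation give
$$\xi_{ij}(t)=\sqrt N\langle v_i,\psi_t^j(y_j(0))\rangle+\sqrt2\int_0^t\langle g^{ij}_{t-s}(s),dB_j(s)\rangle.\tag{2.1}$$

Put $F_{ij}(u)=u^{p-1}/\ell_{ij}^{p-2}$. A continuous function $u$ *solves the effective equation of the pair $(i,j)$* on an interval starting at $0$ if, on that interval,
$$\Big|u(t)-\xi_{ij}(t)-\int_0^tR_{ij}(t,s)F_{ij}(u(s))\,ds\Big|\le N^{-1/10}.\tag{2.2}$$

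### 2.2 Main results in quantitative form

We divide time into stages $n=0,\dots,r$, starting at times $t_n$. At $t_0=0$ every row and column is *active*. A pair is active if its row and column are.

Recall that $u_{ij}=\sqrt Nm_{ij}$. Given a level $\Lambda_n$, let $s_n$ be the first time after $t_n$ at which an active $|u_{ij}|$ reaches $\Lambda_n$. Set $s_n=T$ if this does not happen before $T$. Stage $n<r$ is *clean* if:

- $s_n\le T-2$;
- at time $s_n$, exactly one active pair, denoted $(i_{n+1},j_{n+1})$, has $|u_{ij}|>\Gamma^2$;
- this pair has $u_{ij}^p>0$.

The row and column of this pair are inactive in all later stages.

**Proposition 2.1 (Sequential elimination).** *There are levels $\Lambda_n\ge\Gamma^3$ and stopping times $t_{n+1}\in[s_n,s_n+1]$ such that w.h.p. the following holds for every $n\le r$ for which stages $0,\dots,n-1$ are clean.*

*(a) If $(i,j)$ is active in stage $n$, then $u_{ij}$ solves (2.2) on $[0,s_n]$.*

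*(b) For $1\le k\le n$, we have $\mathcal T_{i_kj_k}\in[s_{k-1},t_k]$, and $m_{i_kj_k}^p\ge1-N^{-1/3}$ on $[t_k,s_n]$.*

Call a number $\tau_{ij}$ an *$\varepsilon$-escape time* of the pair $(i,j)$ if every solution $u$ of (2.2), on any interval $[0,t]\subset[0,T]$, satisfies:

- $t\le(1+\varepsilon)\tau_{ij}$;
- $|u|\le\Gamma^2$ up to time $t\wedge(1-\varepsilon)\tau_{ij}$;
- $u\ge-\Gamma^2$ if $p$ is odd.

**Proposition 2.2 (Escape from the equator).** *Let $\ell\to\infty$. On an extended probability space there are i.i.d. standard exponential variables $E_{ij}$, independent of $W$, such that for every $\varepsilon>0$, w.h.p. $E_{ij}/\rho_{ij}$ is an $\varepsilon$-escape time of $(i,j)$.*

**Proof of Theorem 1.5.** Suppose that all pairs have $\varepsilon$-escape times, and that the intervals $[(1-\varepsilon)\tau_{ij},(1+\varepsilon)\tau_{ij}]$ are disjoint and contained in $[0,T-2]$.

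Assume that the stages before $n$ are clean, and let $(i,j)$ be the active pair with the smallest $\tau_{ij}$. By Proposition 2.1(a), $s_n\le(1+\varepsilon)\tau_{ij}$. At time $s_n$ all other active pairs therefore have $|u|\le\Gamma^2$. So stage $n$ is clean, it selects $(i,j)$, and $s_n\ge(1-\varepsilon)\tau_{ij}$. By induction and Proposition 2.1(b),
$$\text{the dynamics recovers the greedy maximum selection of }(1/\tau_{ij}).\tag{2.3}$$

Now take $\tau_{ij}=E_{ij}/\rho_{ij}$. The $\kappa_j$ are of order one by Lemma 3.1(c), so $1\ll\tau_{ij}\ll T$ in probability. The intervals are disjoint with probability $1-O(\varepsilon)$, whatever the rates. Let $\varepsilon\to0$. ∎

**Proof of Theorem 1.4.** (a) By Theorem 1.5 and the memoryless property, up to an error $o(1)$, each stage selects an active pair with probability proportional to $\rho_{ij}$. The sequence $(I_k,J_k)$ obeys the same rule with rates $w_iw_j$.

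Pass to a subsequence along which all differences $V_{ii}-V_{jj}$ converge in $[-\infty,\infty]$. Group the indices into blocks according to whether the limit is finite. Writing $a_i=\sqrt{V_{ii}}\asymp\ell$, we have
$$V_{ij}=a_ia_j=\tfrac12(V_{ii}+V_{jj})-\tfrac12(a_i-a_j)^2 .$$
Inside a block, $a_i-a_j\to0$ and $\lambda_i-\lambda_j\to0$. Hence $\kappa_i/\kappa_j\to1$ by Lemma 3.1(c), and the rates $\rho_{ij}$ are asymptotically proportional to $w_iw_j$.

If $k$ is the first index of a block, $i\ge k$, and $j$ lies in a later block, then $V_{ij}-V_{kk}\ge a_k(a_j-a_k)\to\infty$. Both rules therefore exhaust the blocks one at a time, with asymptotically equal transition probabilities.

(b), (c) Here $\ell$ is bounded. Let $z\ge1$ be a constant, and suppose that $u_{ij}(0)^{p-2}>0$ and $z/C\le|u_{ij}(0)|\le Cz$ for all pairs. The equation $\dot u=F_{ij}(u)$, started from $u_{ij}(0)$, blows up at time
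$$\tau_{ij}=\frac{\ell_{ij}^{p-2}}{(p-2)u_{ij}(0)^{p-2}}\asymp t_*:=(\ell/z)^{p-2}.$$
Suppose that $t_*$ is small. On $[0,2\max\tau_{ij}]$, Lemma 3.1(a) gives $R_{ij}=1+O(t_*)+o(1)$. On the same interval, Lemma 3.1(d) and chaining give $|\xi_{ij}(t)-u_{ij}(0)|\le\varepsilon'z$, outside an event of probability
$$C\exp(-c\,\varepsilon'^2z^2/t_*)+o(1).\tag{2.4}$$
A solution of (2.2) is then squeezed between two solutions of the ordinary differential equation, with initial value and speed perturbed by factors $1+O(\varepsilon'+t_*)+o(1)$. Thus $\tau_{ij}$ is an $\varepsilon$-escape time if $\varepsilon'$ and $t_*$ are small enough. Moreover $1/\tau_{ij}$ is proportional to $\lambda_i\lambda_jm_{ij}(0)^{p-2}$, and the $u_{ij}(0)$ converge to i.i.d. standard Gaussians.

For (c), take $z=1$, so that $t_*\to0$. Apply (2.3), and let $C\to\infty$ and $\varepsilon\to0$.

For (b), pass to a subsequence along which the SNRs converge. Choose a compact box of positive matrices, with nonempty interior, such that whenever $u(0)/z$ lies in it, the intervals above are disjoint and the greedy selection gives $\sigma$. This event has limiting probability at least $e^{-Cz^2}$. For large $z$ this is more than twice (2.4). ∎

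**Proof of Theorem 1.2.** The condition $M\ll(\delta N)^{p-2}$ means $\delta\ell^2\to\infty$. Also
$$\log(w_i/w_{i+1})\asymp\ell^2(\lambda_i/\lambda_{i+1}-1).$$
If $\delta\ell^2\to\infty$, then $\ell\to\infty$, and both orderings in Theorem 1.4(a) are w.h.p. the identity.

Otherwise, pass to a subsequence on which $\delta\ell^2$ is bounded and $\ell$ is either bounded or divergent. In the first case, apply Theorem 1.4(b). In the second, we may assume that some ratio $w_i/w_{i+1}$ is bounded. The orderings $I$ and $J$ rank $i$ and $i+1$ differently with probability $2w_iw_{i+1}/(w_i+w_{i+1})^2\ge c$, and then $\sigma^*\ne\mathrm{id}$. ∎

## 3. Preliminary results

We write $a\prec b$, or $a=O_\prec(b)$, if for some constant $C$, w.h.p. $|a|\le\Gamma^Cb$ simultaneously at all times under consideration in $[0,T]$. For instance, $\theta^{-1}\prec N^{-1/2}$ and $\theta\prec N^{(p-2)/2}$. The *rate* of a martingale is the time derivative of the trace of its bracket.

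A grid of polynomially small mesh in $[0,T]$ has $e^{O(\Gamma^3)}$ points, and all our drifts and rates are polynomially bounded. Sub-Gaussian estimates at fixed times therefore yield $\prec$ estimates at all times. In particular, a real martingale of rate at most $\sigma^2$ has increments $\prec\sigma\sqrt{t-s}$ for $t-s\ge N^{-C}$.

### 3.1 Regularity of the noise dynamics

The next two lemmas are proved in Appendix A.

**Lemma 3.1.**

*(a) For $1/2\le|x|\le2$, the operator norms of $J^j_\tau(x)$ and of its first derivatives in $x$ and $\tau$ are at most $Ce^{-\tau/2}$. On the unit sphere, $J_0^j(x)=I-xx^\top$.*

*(b) W.h.p. there is a finitely supported probability measure $\nu_j$, determined by $W$, with*
$$\operatorname{supp}\nu_j\subset[1-\eta,\infty),\qquad\int\omega\,d\nu_j\le1+\eta,\qquad\int\omega^2d\nu_j\le C,\tag{3.1}$$
*such that $R_j(\tau):=\int\omega e^{-\omega\tau}d\nu_j=-\mathcal C_j'(\tau)+O_\prec(N^{-1}e^{-\tau/2})$.*

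*(c) W.h.p. $\kappa_j=p-2+O(\eta)$ and $|\kappa_j-\kappa_l|\le C|\lambda_j-\lambda_l|$. Replacing $-\mathcal C_j'$ by $R_j$ changes $\kappa_j$ by $o(1)$.*

*(d) The variables $\xi_{ij}(t)$ and $(\xi_{ij}(t)-\xi_{ij}(s))/\sqrt{|t-s|}$ are uniformly sub-Gaussian.*

To describe a recovered column, we use the processes
$$d\zeta_{kl}=-\theta_{kl}\zeta_{kl}\,dt+\sqrt{2/N}\,dB_l,\qquad\zeta_{kl}(0)=0 .$$

**Lemma 3.2 (Isotropy).** *The following estimates hold at all times $s\le T$ and for all $\tau,\tau'\ge0$.*

*(a) The quantities $\langle v_i,y_j\rangle$, $\langle v_i,\nabla h(y_j)\rangle$, and $\langle y_j,\nabla h(v_i)\rangle$ are $\prec N^{-1/2}$. For $l\ne j$, so are $\langle y_j,y_l\rangle$ and $\langle y_j,\nabla h(y_l)\rangle$.*

*(b) $\langle g^{ij}_\tau,w\rangle\prec N^{-1/2}e^{-\tau/4}$ when $w$ is $v_k$ with $k\ne i$, or any $y_l$, or any $\theta^{1/2}\zeta_{kl}$.*

*(c) $\langle g^{ij}_\tau,g^{kj}_{\tau'}\rangle=\delta_{ik}R_j(\tau+\tau')+e^{-(\tau+\tau')/4}\big(O(e^{-s/2})+O_\prec(N^{-1/2})\big)$.*

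Since $g^{ij}_\tau\perp y_j$, part (c) with $k=i$ and $\tau'=0$ compares $R_{ij}(t,s)$ with $R_j(t-s)$.

### 3.2 Evolution equations

Define $S=S^0+S^1$ by $S^0_{jj}=-(r-1)/(2N)$ and
$$S^0_{jl}=\frac\beta2\big(\lambda_l\langle x_j,\nabla h(x_l)\rangle+\lambda_j\langle x_l,\nabla h(x_j)\rangle\big)\quad(l\ne j),$$
$$S^1_{jl}=\frac12\sum_k\big(\theta_{kl}m_{kl}^{p-1}m_{kj}+\theta_{kj}m_{kj}^{p-1}m_{kl}\big).$$
With $d\Omega_{jl}=\frac12(\langle x_j,dB_l\rangle+\langle x_l,dB_j\rangle)$, equation (1.1) reads
$$dx_j=\Big(b_j(x_j)+\sum_k\theta_{kj}m_{kj}^{p-1}v_k-\sum_lS_{jl}x_l\Big)dt+\sqrt{\tfrac2N}\Big(dB_j-\sum_lx_l\,d\Omega_{jl}\Big).\tag{3.2}$$
Hence the martingale part of $m_{ij}$ has rate at most $2/N$, and its drift is
$$\langle v_i,b_j(x_j)\rangle-\sum_lS^0_{jl}m_{il}+\sum_{k,l}\theta_{kl}m_{kl}^{p-1}G_{ij,kl},\tag{3.3}$$
where
$$G_{ij,kl}=\delta_{jl}\big(\delta_{ik}-\tfrac12(mm^\top)_{ik}\big)-\tfrac12m_{il}m_{kj}.$$
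The rows of $m$ have norm at most one, so $\frac12(1-m_{ij}^2)\le G_{ij,ij}\le1-m_{ij}^2$.

### 3.3 Comparison inequalities

**Lemma 3.3.** *Let $Z$ be a vector-valued Itô process whose martingale part has rate at most $\sigma^2$, and let $1\le\gamma\le N^C$. On every interval $[s,t]\subset[0,T]$ on which the drift of $|Z|^2/2$ is at most $-\gamma|Z|^2+f|Z|+\sigma^2$, with $f\ge0$,*
$$|Z(t)|\le e^{-\gamma(t-s)}|Z(s)|+\int_s^te^{-\gamma(t-s')}f(s')\,ds'+O_\prec(\sigma\gamma^{-1/2}).$$

*Proof.* The process $Y=(|Z|^2+\sigma^2/\gamma)^{1/2}$ has drift at most $-\gamma Y+f+2\sigma\sqrt\gamma$. Its martingale part is real and has rate at most $\sigma^2$. Use variation of constants, and integrate the martingale term by parts. ∎

Given a finitely supported probability measure $\nu$ satisfying (3.1), let $A$ be the diagonal matrix of its atoms. Let $\mathbf e$ be the unit vector of the square roots of their masses. Then $R(\tau)=\int\omega e^{-\omega\tau}d\nu$ equals $\langle\mathbf e,Ae^{-\tau A}\mathbf e\rangle$, and $\int_0^\infty R=1$. Since $\int|\omega-1|\,d\nu\le3\eta$,
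$$\int_0^\infty|R(\tau)-e^{-\tau}|\,d\tau=O(\eta),\qquad R\ge1/3\ \text{ on }[0,1].\tag{3.4}$$
We write $*$ for convolution on $[0,t]$.

**Lemma 3.4.** *Let $w$ be bounded and solve $w=\varepsilon+f+R*(aw)$ on an interval $[0,t]$, where $|a|\le K$ and $|f|\le\varepsilon/(2+2K)$. Then $w\ge0$.*

*Proof.* Put $g=A^{1/2}\mathbf e$ and $\tilde R(\tau)=\langle g,e^{-\tau(A+Kgg^\top)}g\rangle\ge0$. Duhamel's formula gives $\tilde R=R-KR*\tilde R$, so $\int\tilde R=1/(1+K)$. Add $KR*w$ to both sides of the equation and apply $I-K\tilde R*$. This yields
$$w=(I-K\tilde R*)(\varepsilon+f)+\tilde R*((a+K)w).$$
The first term is at least $\varepsilon/(1+K)-2\sup|f|\ge0$. Since $a+K\ge0$, Picard iteration gives $w\ge0$. ∎

## 4. Proof of main results

### 4.1 Sequential elimination

Fix a stage $n$. Relabel rows and columns, and change the signs of spikes if $p$ is even, so that the recovered pairs are $(a,a)$ with $a\le n$ and $m_{aa}>0$. We only use that all $\theta_{kl}$ are of order $\theta$. Below, $a,a'\le n$ and $j>n$.

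Let $Q$ be the projection orthogonal to $v_1,\dots,v_n$, and $P$ the projection orthogonal to all spikes. Put
$$D^2=\sum_a|x_a-v_a|^2,\qquad d_j=|x_j-y_j|+N^{-1/2},\qquad\bar m_j=\max_{i>n}|m_{ij}| ,$$
and let $d,\bar m$ be the maxima over $j>n$. Set $t_\theta=\theta^{-1}\log^2N$. A star denotes the supremum over the preceding $2t_\theta$ units of time. Finally, let
$$\epsilon_j=N^{-1/2}+d_j^*(\theta^{-1/2}+d^*)\le Cd_j^* .$$

By orthogonality, every entry of $m$ in an inactive row or column, other than the $m_{aa}$, has absolute value at most $D$. Lemma 3.2(a) gives, for all $k$ and all $l>n$,
$$m_{kj},\ \langle v_k,b_j(x_j)\rangle\prec d_j,\qquad S^0_{aj}\prec d_j+D,\qquad|S^0_{jl}|\le2\eta d+O_\prec(N^{-1/2}).\tag{4.1}$$

**Lemma 4.1 (Effect of the recovered columns).** *Suppose $D\prec\theta^{-1/2}$ on $[t-2t_\theta,t]$. Then at time $t$:*

*(a) $m_{aj}\prec\theta^{-1/2}\epsilon_j$ and $S_{aj}\prec\theta^{1/2}\epsilon_j$.*

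*(b) $\theta^{1/2}|Q(x_a-\zeta_{aa})|\prec\theta^{-1/2}+d^*$.*

*(c) The drift of an active $m_{ij}$ is $\sum_{k,l>n}\theta_{kl}m_{kl}^{p-1}G_{ij,kl}+O_\prec(d^*)$.*

*(d) Let $Z_j=P(x_j-y_j)$. Its martingale part has rate $O(1/N)$. The difference between its drift and $-Z_j$, and each $S_{jl}$ with $l>n$, are bounded in norm by*
$$f_j=3r\eta\, d+C\theta\bar m^{p-1}\bar m_j+O_\prec(\epsilon_j).$$
*Moreover, $d_j\le|Z_j|+r\bar m_j+O_\prec(N^{-1/2}+\theta^{-1/2}d_j^*)$.*

*Proof.* (a) Let $Z=(m_{aj})_{a\le n}$. The terms of (3.3) for $m_{aj}$ are estimated as follows.

- The first two terms are $\prec d_j+D$.
- The term $(k,l)=(a,a)$ equals $-\frac12\theta_{aa}m_{aa}^pm_{aj}$.
- The other terms with $k\le n$ are $O(\theta D|Z|)$.
- The terms with $k>n$ are $\prec\theta D^2d_j$ if $l\le n$, and $\prec\theta Dd_jd$ if $l>n$.

Throughout the window, $\theta^{-1/2}+d_j+\theta^{1/2}d_jd\prec\theta^{1/2}\epsilon_j(t)$. Lemma 3.3 with $\gamma=c\theta$ and $\sigma^2=C/N$ gives $|Z|\prec\theta^{-1/2}\epsilon_j(t)$ on all of $[t-t_\theta,t]$. On the same interval, the bound on $S_{aj}$ follows from (4.1) and $S^1_{aj}\prec\theta|Z|+\theta D^2d_j+\theta Dd_j^2$.

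(b) Apply $Q$ to (3.2) for $x_a$. We have $|Qx_{a'}|\le D$, $S_{aa}=\theta_{aa}+O_\prec(1)$, and $S_{aa'}=O(1+\theta D)$ for $a'\ne a$. Also $\theta m_{ka}^{p-1}\prec1$ for $k>n$. By (a), the process $Z=Q(x_a-\zeta_{aa})$ therefore has drift $-\theta_{aa}Z+O_\prec(1+\theta^{1/2}d^*(t))$ on $[t-t_\theta,t]$. The terms $dB_a$ cancel, so its rate is $O(1/N)$. Apply Lemma 3.3.

(c) The first two terms of (3.3) are $\prec d+D^2\prec d$. The terms with $k=a\le n$ are $O(\theta D|m_{aj}|)\prec\epsilon_j$. Those with $k>n\ge l$ are $\prec\theta D^3d_j$.

(d) In $S^1_{jl}$, the active rows contribute $O(\theta\bar m^{p-1}\bar m_j)$, and row $a$ contributes $O(\theta D^2|m_{aj}|)$. Together with (4.1), this bounds $S_{jl}$.

In the equation for $Z_j$, the projection $P$ removes the direct signal force, and the terms $dB_j$ cancel. The difference $b_j(x_j)-b_j(y_j)$ is within $\eta d_j$ of $y_j-x_j$, and $|S_{aj}Px_a|\le|S_{aj}|D\prec\epsilon_j$. This gives the drift and the rate. The last inequality follows by adding the components of $x_j-y_j$ along the spikes. ∎

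**Lemma 4.2 (Stability of the recovered columns).** *Write $\mathsf m=m_{n+1,n+1}$, with $\mathsf m=0$ if $n=r$. There is a constant $\varepsilon_0>0$ with the following property. If $\mathsf m\ge-\varepsilon_0$, and $D$ and all other active entries are $o(1)$, then the drift of $D^2/2$ is at most*
$$-c\theta D^2+C\theta D^2\,\mathbf 1\{\varepsilon_0\le\mathsf m\le1-\varepsilon_0\}+C .$$

*Proof.* We have $D^2/2=\sum_a(1-m_{aa})$, so we bound (3.3) for $m_{aa}$ from below. Its first two terms are bounded. The term $(a,a)$ is at least $c\theta|x_a-v_a|^2$. Off-diagonal terms in an inactive row or column are $O(\theta D^3)$. An active term $(k,l)$ is $O(\theta|m_{kl}|^{p-1}D^2)$.

For $k\ne a$, orthogonality gives $m_{ak}+m_{ka}=-\langle x_a-v_a,x_k-v_k\rangle$. Hence
$$G_{aa,kk}=-\tfrac12m_{ak}m_{ka}\ge-\tfrac18D^2|x_k-v_k|^2 .$$
This lets us absorb the terms $(k,k)$ with $k\le n$, and also the term $k=n+1$ when $\mathsf m\ge1-\varepsilon_0$. ∎

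**Proof of Proposition 2.1.** We show by induction that, with the notation of stage $n$,
$$D\prec\theta^{-1/2},\qquad d\prec N^{-1/2}\qquad\text{on }[(t_n-2t_\theta)_+,t_n].\tag{4.2}$$
For $n=0$ this follows from Lemma 3.2(a). We take $\Lambda=\Lambda_n$ to be a sufficiently large power of $\Gamma$. In Steps 1 and 2, the exponents hidden in $\prec$ do not depend on this power.

*Step 1: the wait.* On $[t_n,s_n]$ we have $\bar m\le\Lambda N^{-1/2}$. Lemmas 4.2 and 3.3, with a continuity argument, give $D\prec\theta^{-1/2}$. This also applies when $n=r$.

As long as $d\le(2r+4)\Lambda N^{-1/2}$, we have $\epsilon_j\le2N^{-1/2}$ and $\theta\bar m^p\le N^{-1+o(1)}$. Lemmas 4.1(d) and 3.3 then give
$$d\le\big(3r\eta(2r+4)+r+1\big)\Lambda N^{-1/2}.$$
For $6r\eta\le1$ this improves the assumed bound, which therefore holds on all of $[t_n,s_n]$.

*Step 2: the passage to the spike.* Suppose the stage is clean. Relabel the selected pair as $(k,k)$ with $k=n+1$, so that $\mathsf m(s_n)=\Lambda N^{-1/2}$. Let $\underline m$ be the largest absolute value of the other active entries. Let $s'$ be the first time that $\mathsf m=1-\varepsilon_0/2$, and set $t_{n+1}=(s'+3t_\theta)\wedge(s_n+1)$.

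We work on $[s_n,t_{n+1}]$, up to the first failure of one of the bounds
$$\mathsf m\ge\tfrac12\Lambda N^{-1/2},\qquad\underline m\le\Lambda^{1/2}N^{-1/2},\qquad D\le\Gamma^{C_1}\theta^{-1/2},\qquad d^*\le\Gamma^3\mathsf m,\tag{4.3}$$
or of $\mathsf m\ge1-\varepsilon_0$ after $s'$. We improve each of them in turn.

*The growing correlation.* By Lemma 4.1(c), the drift of $\mathsf m$ is
$$\theta_{kk}\mathsf m^{p-1}G_{kk,kk}+O(\theta\underline m^{p-1})+O_\prec(\mathsf m).$$
Before $s'$ the first term dominates, because $\theta\mathsf m^{p-2}\ge c(\Lambda/\ell)^{p-2}$. The martingale increments are $\prec N^{-1/2}$, hence $o(\mathsf m)$. Subtracting them, we get $\mathsf m=(1+o(1))\tilde m$, where $\tilde m$ is differentiable and $\tilde m'\asymp\theta\tilde m^{p-1}$.

After $s'$, the drift is at least $c\theta(1-\mathsf m)-O_\prec(1)$. Lemma 3.3 then gives
$$|x_k-v_k|\le\sqrt{\varepsilon_0}\,e^{-c\theta(t-s')}+O_\prec(\theta^{-1/2}).\tag{4.4}$$
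Both lower bounds on $\mathsf m$ are thus improved, and $\mathsf m(s)\le2\mathsf m(t)$ for $s\le t$. Integrating with $\tilde m$ as the variable, we obtain
$$t-s_n\le C(\ell/\Lambda)^{p-2},\qquad\int_{s_n}^t\mathsf m\prec N^{-1/2},\qquad\int_{s_n}^t\theta\mathsf m^{p-1}\le C\,\mathsf m(t)\log^2N .\tag{4.5}$$
The middle bound uses $\int_{N^{-1/2}}^1\theta^{-1}x^{2-p}dx\le\ell^{p-2}N^{-1/2}\log N$.

*The recovered columns.* The time that $\mathsf m$ spends in $[\varepsilon_0,1-\varepsilon_0]$ is $O(1/\theta)$. Lemmas 4.2 and 3.3 and Grönwall's inequality give $D\le CD(s_n)+O_\prec(\theta^{-1/2})$, with an exponent independent of $C_1$. For large $C_1$, this improves the bound on $D$.

*The other active entries.* Let $(i,j)\ne(k,k)$ be active. Up to $O(\underline m^2+D^2)$, the coefficient $G_{ij,kk}$ equals $-\mathsf m\,m_{ij}$ if $j=k$, equals $-\frac12\mathsf m\,m_{ij}$ if $i=k$, and vanishes otherwise. These leading terms push $m_{ij}$ toward zero. So Lemma 3.3 applies to the vector of these entries, with $\gamma=1$, $\sigma^2=C/N$, and
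$$f=C\big(\underline m+\theta\underline m^{p-1}+\theta\mathsf m^{p-1}\underline m^2\big)+O_\prec(\mathsf m).$$
By (4.3) and (4.5), $\int f=o(\Lambda^{1/2}N^{-1/2})$. Since $\underline m(s_n)\le\Gamma^2N^{-1/2}$, this improves the bound on $\underline m$.

*The distance to the noise dynamics.* Lemmas 4.1(d) and 3.3, with (4.5), give
$$|Z_j(t)|\le|Z_j(s_n)|+C\log^2N\sup_{[s_n,t]}\bar m_j+O_\prec(N^{-1/2}).$$
Taking running suprema in the last inequality of Lemma 4.1(d), we find
$$d_k^*\le C\,\mathsf m\log^2N,\qquad d_j^*\le C\Lambda N^{-1/2}\quad(j>k).\tag{4.6}$$
This improves the last bound in (4.3).

Hence all the bounds hold up to $t_{n+1}$, and $t_{n+1}=s'+3t_\theta$. Estimates (4.3), (4.4), and (4.6) give (4.2) for stage $n+1$. Since $1-m_{aa}\le D^2\prec N^{-1/2}$, part (b) follows.

*Step 3: the path of the moving column.* From now on, $\prec$ may absorb the levels $\Lambda_n$. We claim that on $[s_n,t_{n+1}]$,
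$$\operatorname{dist}\big(x_k,\operatorname{span}(v_k,y_k)\big)\prec N^{-1/8}.\tag{4.7}$$
Until the first time $s''$ at which $\mathsf m=N^{-1/4}$, this follows from (4.6). Since $\tilde m'\asymp\theta\tilde m^{p-1}$, the remaining time satisfies $t_{n+1}-s''\prec N^{-1/4}$.

Let $P'$ be the projection orthogonal to all spikes and to $y_k(s'')$. We have $S_{kk}\ge-C$ and $|S_{ak}P'x_a|\prec1$. By (3.2), the drift of $|P'x_k|^2$ is at most $O_\prec(1)+2\sum_{j>k}|S_{jk}|$, and its rate is $O(1/N)$. Lemma 4.1(d) and (4.5) give $\int|S_{jk}|\prec N^{-1/2}$. Thus $|P'x_k|^2\prec N^{-1/4}$.

The spikes and $y_k(s'')$ are orthonormal up to $O_\prec(N^{-1/2})$. Moreover, $m_{ik}\prec N^{-1/4}$ for $i\ne k$, and $|y_k(t)-y_k(s'')|\prec N^{-1/8}$. This proves (4.7).

*Step 4: the effective equation.* Fix a pair $(i,j)$ and consider times before its row or column is selected. Let $n$ and $Q$ refer to the current stage, and put $\hat x=Qx_j$. Steps 1 and 2 and Lemma 4.1 give
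$$d_j\prec N^{-1/2},\qquad\theta^{-1/2}S_{aj}\prec N^{-1/2},\qquad|\hat x-x_j|\prec N^{-3/4}.$$
The jumps of $\hat x$ between stages are also $\prec N^{-3/4}$. The integrals of $d^*$, and of $|S_{jl}|$ for $l>n$, over any unit interval are $\prec N^{-1/2}$.

Let $f_\tau=\langle v_i,\psi^j_\tau\rangle$. It is homogeneous of degree zero, so on the unit sphere
$$\partial_\tau f_\tau=\langle b_j,\nabla f_\tau\rangle+N^{-1}\Delta_{\mathbb R^N}f_\tau .$$
Fix $t$, write $\tau=t-s$, and apply Itô's formula to $s\mapsto f_{t-s}(\hat x(s))$. The covariance rate of $\hat x$ differs from $2I/N$ by $O(1/N)$ in trace norm, and $|\hat x|=1+O_\prec(N^{-3/2})$. By Lemma 3.1(a), up to $O_\prec(N^{-3/4}e^{-\tau/2})$, the resulting drift is the inner product of $\nabla f_\tau(\hat x)$ with
$$-\sum_{a\le n}\langle v_a,b_j(x_j)\rangle v_a+\sum_{k>n}\theta_{kj}m_{kj}^{p-1}v_k-\sum_{l>n}S_{jl}Qx_l-\sum_{a\le n}S_{aj}Qx_a .\tag{4.8}$$
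The coefficients in the first two sums are $\prec N^{-1/2}$.

We have $\nabla f_\tau(\hat x)=g^{ij}_\tau(s)+O_\prec(N^{-1/2}e^{-\tau/2})$. By Lemma 3.2(b), (4.7), and Lemma 4.1(b), the inner product of this gradient

- with $v_k$ for $k\ne i$, or with $Qx_l$ for $l>n$, is $\prec N^{-1/8}e^{-\tau/4}$;
- with $\theta^{1/2}Qx_a$ is $\prec(\theta^{-1/2}+d^*)e^{-\tau/4}$.

After integration in $s$, all terms of (4.8) except $k=i$ therefore contribute $O_\prec(N^{-5/8})$. With the same accuracy, the term $k=i$ contributes $N^{-1/2}\int_0^tR_{ij}(t,s)F_{ij}(u_{ij}(s))\,ds$.

The same inner product bounds show that the martingale term differs from $\sqrt{2/N}\int_0^t\langle g^{ij}_{t-s}(s),dB_j\rangle$ by a martingale with bracket $\prec N^{-5/4}$. Finally, $x_j(0)-y_j(0)$ is a combination of the $y_l(0)$ with coefficients $\prec N^{-1/2}$. Hence $f_t(x_j(0))-f_t(y_j(0))\prec N^{-1}$.

Multiplying by $\sqrt N$ and using (2.1), we obtain (2.2) with error $O_\prec(N^{-1/8})$. A union bound over a grid of values of $t$, and continuity, complete the proof of (a). ∎

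### 4.2 Escape from the equator

We first treat an exactly reversible model. Let $\nu,A,\mathbf e,R$ be as in Subsection 3.3, and let $\gamma$ now denote the standard Gaussian measure. Define
$$dz^0=-Az^0\,dt+\sqrt{2A}\,dB',\qquad z^0(0)\sim\gamma,\qquad\varphi=\langle\mathbf e,z^0\rangle.\tag{4.9}$$
For a large parameter $L$, let $F(u)=u^{p-1}/L^{p-2}$ on $[-120L,120L]$, extended continuously by constants. Its Lipschitz constant depends only on $p$. Define $V,\kappa,\rho_0$ by
$$V=\frac{p-2}{2p}L^2,\qquad(p-1)\int\frac{\omega}{\omega+\kappa}\,d\nu=1,\qquad\rho_0=\frac{\kappa\,e^{-V}}{2\pi\sqrt{p-2}}.$$
The Borell–TIS inequality on unit intervals, and $2V<L^2$, show that w.h.p.
$$|\varphi|\le2L\quad\text{on }[0,e^{2V}].\tag{4.10}$$

**Lemma 4.3.** *Let $L\to\infty$ and $\varepsilon=O(L^{-3})$. The measure $\nu$ may depend on $L$. Let $u$ solve $u=\varepsilon+\varphi+R*F(u)$. Let $\tau$ be the first time that $|u|=60L$, and let $\chi$ be the sign of $u(\tau)$. Then $(n_p\rho_0\tau,\chi)$ converges in law to a standard exponential variable and an independent sign. The limiting sign is uniform for even $p$ and equals $+1$ for odd $p$.*

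*Proof.* We have $u=\varepsilon+\langle\mathbf e,z\rangle$, where
$$dz=-A\big(z-F(u)\mathbf e\big)dt+\sqrt{2A}\,dB',\qquad z(0)=z^0(0).$$
Let $U(u)=\int_0^uF$. The process $z$ is reversible for $\mu=e^{U(u)}\gamma$, with Dirichlet form $\mathcal E(f,g)=\int\langle\nabla f,A\nabla g\rangle\,d\mu$.

*Step 1: the unstable coordinate.* Let $\hat{\mathbf e}=c_0(A+\kappa)^{-1}\mathbf e$, with $c_0>0$ chosen to make it a unit vector. Put
$$q=\langle\hat{\mathbf e},z\rangle,\qquad\alpha=\langle\hat{\mathbf e},\mathbf e\rangle,\qquad\bar\alpha=\sqrt{1-\alpha^2},\qquad a=\langle\hat{\mathbf e},A\hat{\mathbf e}\rangle.$$
As $\eta\to0$, we have $\kappa\to p-2$ and $\bar\alpha\to0$, uniformly in $\nu$. The identities $A\hat{\mathbf e}=c_0\mathbf e-\kappa\hat{\mathbf e}$ and $\langle A\hat{\mathbf e},\mathbf e\rangle=c_0/(p-1)$ give
$$\kappa\alpha=c_0\frac{p-2}{p-1},\qquad 1-(p-1)\bar\alpha^2=\frac{a(p-2)}\kappa .$$
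They also show that $q$ has martingale rate $2a$ and drift
$$\kappa(q-\alpha L)+c_0\big(\Xi(u)+\varepsilon\big),\qquad\Xi(u)=\frac{F(u)-L}{p-1}-(u-L).\tag{4.11}$$
By convexity, $\Xi\ge0$ on $[0,120L]$. Also $|\Xi(u)|\le C(u-L)^2/L$ for all $u$.

Let $\mathcal O=\{q<\alpha L+\log L\}$ for odd $p$, and $\mathcal O=\{|q|<\alpha L+\log L\}$ for even $p$.

*Step 2: the marginal of $q$.* For small $\eta$, the conditional law of $z$ given $q$ under $\mu$ is $\frac12$-strongly log-concave. In estimating the marginal density $\mu(q)$ we may take $\varepsilon=0$, which changes $\mu$ by a factor $1+o(1)$. Then $\mu(q)\asymp e^{-\mathcal V(q)}$, where
$$\mathcal V(q)=\min_{q'}\Big[\tfrac12(q^2+q'^2)-U(\alpha q+\bar\alpha q')\Big].$$
At the minimizer, $u=\alpha q+\bar\alpha^2F(u)$. So $u$ is an increasing bi-Lipschitz function of $q$, and $\mathcal V'(q)=(u-F(u))/\alpha$. It follows that
$$cq^2\le\mathcal V(q)\le Cq^2\ \text{ on }\mathcal O,\qquad\mathcal V(q)\le V-c(\alpha L-q)^2\ \text{ on }[0,\alpha L].\tag{4.12}$$
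In particular, all but $o(1)$ of the mass of $\mu|_{\mathcal O}$ lies where $|q|,|q'|\le\log L$. There $U=o(1)$, so $\mu|_{\mathcal O}-\gamma\to0$ in total variation.

At the saddle $z=L\mathbf e$, the Hessian of $|z|^2/2-U$ has determinant $-(p-2)$. Its restriction to $\hat{\mathbf e}^\perp$ has determinant $a(p-2)/\kappa$. Laplace's method in the single variable $q'$ gives, uniformly for $|x|\le\log L$,
$$\mu(\alpha L+x)=(1+o(1))\sqrt{\frac{\kappa}{2\pi a(p-2)}}\;e^{-V+\kappa x^2/(2a)}.\tag{4.13}$$
In this range, $\mathbb E_\mu[(u-L)^2\mid q]\le C\log^2L$.

*Step 3: the exit from $\mathcal O$.* All integrals in this step are over $\mathcal O$. Fix $s>0$, let $\tau_{\mathcal O}$ be the exit time, and put
$$f(z)=\mathbb E_z\big[e^{-s\rho_0\tau_{\mathcal O}};\ q(\tau_{\mathcal O})>0\big].$$
By the Dirichlet principle, $f$ minimizes $\mathcal E(f,f)+s\rho_0\int f^2d\mu$ given its boundary values.

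Let $\Psi_+$ be the function of $x=q-\alpha L$ that increases from 0 to 1 on $[-\log L,\log L]$, with derivative proportional to $e^{-\kappa x^2/(2a)}$, and is constant on either side. By (4.13), $a\Psi_+'\,\mu(q)=(1+o(1))\rho_0$ on this slab. Using $\Psi_+$ as a competitor gives $\mathcal E(f,f)\le C\rho_0$.

Let $\bar f(q)=\mathbb E_\mu[f\mid q]$. Its derivative is
$$\bar f'(q)=\mathbb E_\mu[\langle\hat{\mathbf e},\nabla f\rangle\mid q]+\alpha\operatorname{Cov}_\mu(f,F(u)\mid q).$$
The conditional Poincaré inequality gives $\bar f'^{\,2}\le C\,\mathbb E_\mu[|\nabla f|^2\mid q]$. Since $A\ge\frac12$,
$$|\bar f(q_1)-\bar f(q_2)|^2\le C\rho_0\int_{q_1}^{q_2}\frac{dq}{\mu(q)} .$$
By (4.12), the right side is at most $CLe^{-c\log^2L}$ for $q_1,q_2\in[-\log L,\alpha L-\log L]$. For even $p$, the same holds on the reflected interval. On these intervals, therefore, $\bar f=f_0+o(1)$, where $f_0=\int f\,d\gamma$.

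By (4.11), inside the slab the generator sends $\Psi_+$ to $c_0(\Xi+\varepsilon)\Psi_+'$. The $L^1(\mu)$ norm of this function is $O(\rho_0L^{-1}\log^3L)$. Integrating by parts on the slab, and using $0\le f\le1$, we get
$$\mathcal E(f,\Psi_+)=\rho_0\big(1-f_0+o(1)\big).$$
For even $p$, put $\Psi_-(z)=\Psi_+(-z)$. The same computation gives $\mathcal E(f,\Psi_-)=-\rho_0(f_0+o(1))$. For odd $p$, put $\Psi_-=0$.

The function $g=1-\Psi_+-\Psi_-$ vanishes on $\partial\mathcal O$, so $\mathcal E(f,g)+s\rho_0\int fg\,d\mu=0$. Dividing by $\rho_0$ gives $n_pf_0-1+sf_0=o(1)$. Thus $f_0\to1/(n_p+s)$, and the same holds for the negative side when $p$ is even. This proves the stated convergence for the time and side of exit from $\mathcal O$.

*Step 4: beyond the saddle.* The vector $\mathbf e-\alpha\hat{\mathbf e}$ has norm $\bar\alpha$. Variation of constants and Cauchy–Schwarz give
$$|\langle\mathbf e-\alpha\hat{\mathbf e},z-z^0\rangle|\le\bar\alpha\sup|F|.$$
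As in (4.10), w.h.p. $|\langle\mathbf e-\alpha\hat{\mathbf e},z^0\rangle|\le2\bar\alpha L+C$ on $[0,e^{2V}]$. For small $\eta$, it follows that $|u-\alpha q|\le L/4$ on this interval. For odd $p$ we also have $u\ge-3L$, because $F\ge0$. Hence $\tau\ge\tau_{\mathcal O}$ w.h.p.

Suppose the exit is on the positive side; the other case is symmetric. As long as $0\le u\le60L$, equation (4.11) and $\Xi\ge0$ give
$$q(\tau_{\mathcal O}+t)-\alpha L\ge e^{\kappa t}\big(\log L-O_{\mathbb P}(1)\big),$$
uniformly in $t$. Since $|u-\alpha q|\le L/4$, the process $u$ stays positive and reaches $60L$ within a further time $O(\log L)$. ∎

We next couple this model with the noise dynamics.

**Lemma 4.4.** *Let $\ell\to\infty$. On an extended space there are processes $\varphi_{ij}$, independent given $W$, with the law (4.9) for $\nu=\nu_j$, such that w.h.p.*
$$|\xi_{ij}|+|\varphi_{ij}|\le\ell^{1/4}\ \text{ on }[0,2\ell],\qquad|\xi_{ij}-\varphi_{ij}|\le\ell^{-5}\ \text{ on }[\ell,e^{2V_{rr}}].$$

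*Proof.* Fix $j$. Let $\tilde g^i_\tau$ be the vector $A^{1/2}e^{-\tau A}\mathbf e$, placed in the $i$th of $r$ orthogonal blocks. Then
$$\langle\tilde g^i_\tau,\tilde g^k_{\tau'}\rangle=\delta_{ik}R_j(\tau+\tau').$$
By (3.1), $R_j$ is Lipschitz, so $\tilde g^i_\tau$ is $\frac12$-Hölder in $\tau$.

Take a grid of mesh $\ell^{-20}$ in $[0,\ell/2]$. Let $\mathbf g(s)$ and $\tilde{\mathbf g}$ be the matrices with columns $g^{ij}_\tau(s)$ and $\tilde g^i_\tau$, indexed by $i$ and the grid points. Pad both with zero rows to a common large dimension, and extend $B_j$ by independent coordinates.

Polar decomposition, and the $\frac12$-Hölder continuity of the matrix square root, give a progressively measurable orthogonal matrix $O_j(s)$ with
$$\|\mathbf g(s)-O_j(s)\tilde{\mathbf g}\|\le\|\mathbf g(s)^\top\mathbf g(s)-\tilde{\mathbf g}^\top\tilde{\mathbf g}\|^{1/2}.$$
By Lemma 3.2(c), w.h.p. the right side is at most $\ell^{-20}$ for $\ell/2\le s\le T$.

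By Lévy's characterization, the processes $\int O_j^\top dB_j$ are independent Brownian motions, given $W$. Use their blocks, with fresh Gaussian initial values, to define $\varphi_{ij}$ through (4.9).

Fix $t\ge\ell$. By (2.1), the difference $\xi_{ij}(t)-\varphi_{ij}(t)$ consists of two initial terms and the integral
$$\sqrt2\int_0^t\big\langle g^{ij}_{t-s}(s)-O_j(s)\tilde g^i_{t-s},\,dB_j(s)\big\rangle .$$
The integrand is $O(\ell^{-10})$ for $t-s\le\ell/2$, and $O(e^{-(t-s)/2})$ otherwise. So the bracket is $O(\ell^{-19})$.

Appendix A gives $|\psi_t^j|\le Ce^{-t/2}+O_\prec(N^{-1/2})$. Both initial terms are therefore conditionally sub-Gaussian, with scale at most $\ell^{-10}$. Thus, on a single event of high probability, a deviation larger than $\ell^{-6}$ at time $t$ has probability at most $Ce^{-c\ell^7}$.

Take a union bound over the $e^{O(\ell^2)}$ multiples of $\ell^{-20}$ in $[\ell,e^{2V_{rr}}]$. The process $\varphi_{ij}$ also satisfies Lemma 3.1(d), so chaining controls both processes between grid points. It also bounds them by $C\sqrt{\log\ell}$ on $[0,2\ell]$. ∎

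**Proof of Proposition 2.2.** Fix a pair, put $L=\ell_{ij}\asymp\ell$, and drop the indices. Let $u^\pm,\tau^\pm,\chi^\pm$ be the objects of Lemma 4.3 for $\varepsilon=\pm\ell^{-3}$, driven by $\varphi_{ij}$.

*Step 1: the two reference solutions escape together.* Lemma 3.4 gives $u^-\le u^+$, and hence $\chi^-/\tau^-\le\chi^+/\tau^+$. After division by $\rho_0$, both sides have the same limit law. Their difference therefore tends to zero in probability. So $\chi^+=\chi^-$ w.h.p., and $\tau^+/\tau^-\to1$ in probability.

Let $E_{ij}$ be the exponential quantile transform of $\tau^+$ given $W$, randomized if necessary. These variables are i.i.d. and independent of $W$. By Lemmas 4.3 and 3.1(c), $\rho_{ij}\tau^\pm/E_{ij}\to1$ in probability. In particular, $2\ell<\tau^\pm<e^{2V}-1$ w.h.p.

*Step 2: comparison.* Let $u$ solve (2.2). Since $F(2\ell^{1/4})=o(1)$, a continuity argument gives $|u|,|u^\pm|\le2\ell^{1/4}$ on $[0,2\ell]$. As long as $|u|\le120L$ and $t\le e^{2V}$, Lemmas 3.2(c) and 4.4 give
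$$u=\varphi+R*F(u)+f,\qquad|f|\le\ell\ \text{ on }[0,\ell],\qquad|f|\le2\ell^{-5}\ \text{ afterwards}.$$
Hence $w=u^+-u$ solves $w=\ell^{-3}-f+R*(aw)$. Here $a$ is a difference quotient of $F$, so $|a|\le C$, and $|a|\le\ell^{-1/2}$ on $[0,2\ell]$.

To remove the early error, let $w_0$ solve
$$w_0=-f\mathbf 1_{[0,\ell]}+R*(a\mathbf 1_{[0,2\ell]}w_0).$$
Since $\int R(\tau)e^{\tau/4}d\tau\le2$, we have $|w_0(t)|\le2\ell e^{-(t-\ell)/4}$. The function $w-w_0$ then solves the equation of Lemma 3.4 with $\varepsilon=\ell^{-3}$ and error $O(\ell^{-5})$. So $w\ge w_0$.

Arguing in the same way for $u^-$, we obtain
$$u^--1\le u\le u^++1\quad\text{for }t\ge2\ell .$$
Therefore $|u|\le61L\le\Gamma^2$ up to time $\min\tau^\pm$. If $u$ is defined up to $\max\tau^\pm$, then $|u|$ reaches $60L-1$ by that time.

*Step 3: blow-up.* Let $t'$ be the first time that $|u|=60L-1$. For odd $p$, we have $u\ge-3L$ up to $t'$, so $u(t')>0$. For even $p$, we may assume $u(t')>0$ by symmetry.

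By (4.10), $(R*F(u))(t')\ge57L$. By (3.4), for small $\eta$ and $t\in[t',t'+1]$,
$$\int_0^{t'}R(t-s)F(u(s))\,ds\ge57L/e-L .$$
Also $R_{ij}(t,s)\ge1/4$ for $t'\le s\le t\le t'+1$. So $u$ stays positive, and (2.2) implies
$$u(t)\ge16L+\frac14\int_{t'}^t\frac{u(s)^{p-1}}{L^{p-2}}\,ds .$$
The corresponding differential equation blows up within time $1/4$. No continuous solution therefore exists up to time $\max\tau^\pm+1$. Together with Step 1, this gives the three properties of an $\varepsilon$-escape time. ∎

## Appendix A. Concentration properties of the noise dynamics

We drop the index $j$. Given $W$, let $\mathcal P_\tau$ be the semigroup of $y$, and let $\pi$ be its reversible probability measure. The Dirichlet form is $N^{-1}\pi(|\nabla f|^2)$, with the spherical gradient.

The unit sphere has Ricci curvature $N-2$. So for small $\beta_0$ and large $N$, the Bakry–Émery curvature of the generator is at least $1-\eta$. We use the following standard consequences [6, Chapters 3–5].

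- The spectral gap is at least $1-\eta$, and $\operatorname{Lip}(\mathcal P_\tau f)\le e^{-(1-\eta)\tau}\operatorname{Lip}(f)$.
- For 1-Lipschitz $f$, given $W$, the variable $f(y(s))$ is sub-Gaussian around its mean at scale $CN^{-1/2}$. This mean is within $Ce^{-s/2}$ of $\pi(f)$.

We also use that a standard Gaussian measure conditioned on a convex set satisfies the Poincaré inequality and Gaussian concentration with the unconditioned constants.

**Proof of Lemma 3.1(a).** Move the initial point along a unit-speed great circle. Let $y'$ and $y''$ be the first two derivatives of the stochastic flow.

The equation for $y'$ has drift $-y'+O(\eta|y'|)$, and its diffusion coefficient has Hilbert–Schmidt norm $O(N^{-1/2}|y'|)$. The equation for $y''$ has the same linear part. It also has sources $O(|y'|^2)$ in the drift and $O(N^{-1/2}|y'|^2)$ in the diffusion coefficient. Itô's formula and Grönwall's inequality give
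$$\mathbb E|y'(\tau)|^4\le e^{-3\tau},\qquad\mathbb E|y''(\tau)|^2\le Ce^{-\tau}.$$
The derivatives of $\psi_\tau$ along the circle are $\mathbb Ey'$ and $\mathbb Ey''$, and $|\partial_\tau\mathbb Ey'|\le C\,\mathbb E|y'|$. Polarization and homogeneity finish the proof. ∎

**Lemma A.1.** *Let $\bar y(t)=\mathbb E[y(t)\mid W]$. Then $\sqrt N|\bar y(t)|$ is sub-Gaussian, uniformly in $t\in[0,\infty]$.*

*Proof.* Let $W'$ be a unit tensor, and let $h'$ be the corresponding polynomial. By Duhamel's formula, the derivative of $\bar y(t)$ in the direction $W'$ is
$$\beta\lambda\int_0^t\mathbb E\big[J_{t-s}(y(s))\nabla h'(y(s))\mid W\big]\,ds .$$
Thus $\bar y(t)$ is $CN^{-1/2}$-Lipschitz on $\mathcal G$.

For unit vectors $y,\tilde y$ with overlap $q$, summing over an orthonormal basis of tensors gives
$$\sum_{W'}\nabla h'(y)\nabla h'(\tilde y)^\top=N^{-1}\big(pq^{p-1}I+p(p-1)q^{p-2}\tilde yy^\top\big).$$
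This matrix has trace norm at most $C(q^2+1/N)$. If $\tilde y$ is an independent copy of the process given $W$, concentration gives
$$\mathbb E[\langle y(s),\tilde y(s')\rangle^2\mid W]\le|\bar y(s)|^2+C/N .$$
By rotation invariance, $\mathbb E\bar y(t)=0$. The Poincaré inequality in $W$ and Lemma 3.1(a) now yield
$$\mathbb E|\bar y(t)|^2\le C\beta^2\lambda^2\Big(\sup_s\mathbb E|\bar y(s)|^2+1/N\Big).$$
For small $\beta_0$, it follows that $\sup_t\mathbb E|\bar y(t)|^2\le C/N$. Gaussian concentration in $W$ completes the proof. ∎

In particular, $|\psi_t|\le Ce^{-t/2}+|\bar y(\infty)|\le Ce^{-t/2}+O_\prec(N^{-1/2})$.

**Proof of Lemma 3.1(b)–(d).** Apply the spectral theorem to the $N$ coordinate functions. This gives a positive measure $\nu^0$ on $[1-\eta,\infty)$ with
$$\mathcal C(\tau)=|\bar y(\infty)|^2+\int e^{-\omega\tau}d\nu^0,\qquad N^{-1}\pi\big(\operatorname{Tr}J_\tau J_{\tau'}^\top\big)=-\mathcal C'(\tau+\tau').\tag{A.1}$$
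Its mass is $1-O_\prec(1/N)$, its first moment is $1-1/N$, and its second moment is $\pi(|b|^2)\le C$.

To obtain $\nu$, normalize $\nu^0$, replace $\omega$ by $\omega\wedge N$, and round down to the grid $1-\eta+N^{-1}\mathbb Z_{\ge0}$. Since $|\partial_\omega(\omega e^{-\omega\tau})|\le Ce^{-\tau/2}$, this proves (b).

For (c), the equation defining $\kappa_j$ is
$$\frac1{p-1}=\int\frac\omega{\omega+\kappa}\,d\nu^0=1-\kappa\int_0^\infty e^{-\kappa\tau}\mathcal C(\tau)\,d\tau .$$
The middle expression is decreasing in $\kappa$ and equals $(1+\kappa)^{-1}+O(\eta)$. Its derivative is bounded away from zero near $p-2$. This gives the first and last assertions.

By Duhamel's formula, $|\mathcal P^j_\tau f-\mathcal P^l_\tau f|\le C|\lambda_j-\lambda_l|\operatorname{Lip}(f)$ uniformly in $\tau\le\infty$. Since $\mathcal C(\tau)=\pi(\langle x,\psi_\tau(x)\rangle)$, we get $\sup_\tau|\mathcal C_j-\mathcal C_l|\le C|\lambda_j-\lambda_l|$. This gives the remaining assertion.

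For (d), the spike $v_i$ is uniform and independent of $(W,y)$. So $\xi_{ij}$ and its drift $\sqrt N\langle v_i,b(y)\rangle$ are uniformly sub-Gaussian. Its martingale part has rate at most 2. ∎

**Proof of Lemma 3.2.** It suffices to give sub-Gaussian bounds at fixed times. By Lemma 3.1, we may assume $\tau,\tau'\le\log^2N$.

Let $w$ be a bounded vector that is independent of $y_j$ given $W$. Concentration and Lemma A.1 give $\langle y_j,w\rangle\prec N^{-1/2}$. This covers all of (a) except $\langle v_i,\nabla h(y_j)\rangle$.

Now let the vector $w$ and the matrix $K$ be independent of the spikes. Concentration for a uniform orthonormal frame gives
$$\langle v_i,w\rangle\prec N^{-1/2}|w|,\qquad\langle v_i,Kv_k\rangle=\delta_{ik}N^{-1}\operatorname{Tr}K+O_\prec(N^{-1/2}\|K\|).$$
This completes (a). It also proves (b), because $|\zeta_{kl}|\prec\theta^{-1/2}$ by Lemma 3.3.

For (c), take $K=J_\tau J_{\tau'}^\top$, evaluated at $y(s)$. Its normalized trace is a $Ce^{-(\tau+\tau')/2}$-Lipschitz function of $y(s)$. Apply concentration for $y(s)$, then (A.1) and Lemma 3.1(b). ∎
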